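# MULTICUTS AND INTEGRAL MULTIFLOWS IN MINOR-CLOSED CLASSES OF GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the maximum integral multiflow problem in every minor-closed class of undirected graphs. Capacities are arbitrary, and commodities have no profits or upper bounds. Five explicit families of graphs decide whether the problem is solvable in randomized polynomial time, is NP-hard with a polynomial-time approximation scheme, or is NP-hard to approximate within some constant factor. Randomization can be removed for all classes of the first kind if and only if Exact Matching is in P. For the multicut problem, stars are the only obstruction to a polynomial algorithm.

**Keywords.** Maximum integral multiflow, multicut, graph minors, approximation scheme, exact matching.

## 1. Introduction

Consider a simple undirected graph $G$ with integral edge capacities $u_e\ge 0$, written in binary, and $K$ pairs $\{s_k,t_k\}$ of distinct terminals. An integral multiflow is a multiset of paths, each joining a pair, such that at most $u_e$ of them use each edge $e$. A pair may be served any number of times. The problem IMFP asks for an integral multiflow with as many paths as possible. The multicut problem MCP asks for a set of edges of minimum total capacity that separates every pair. See [7] for a survey.

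When $K$ is part of the input, few networks are known in which IMFP is tractable. Garg, Vazirani and Yannakakis [11] showed that it is APX-hard in trees, where they gave a 2-approximation; the version with profits is treated in [4]. In stars, IMFP is a matching problem. Könemann, Parekh and Pritchard [16] solved it in subdivided stars, and obtained ratio $1+O(1/\mu)$ in trees of minimum capacity $\mu$. Bentz, Costa, Létocart and Roupin [1] solved both IMFP and MCP in a ring.

These results do not cover several interconnected rings, or a ring with access lines, and they do not say where tractability ends. Giving an edge capacity zero amounts to deleting it, and giving it a huge capacity amounts to contracting it. The natural setting for this question is therefore a minor-closed class. We answer it with the following five families, indexed by $h$:

- $Y_h$ consists of $h$ claws (copies of $K_{1,3}$) sharing one leaf $p$;
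- $J_h$ consists of $h$ claws sharing two leaves $p,q$;
- $\Theta_h$ consists of $h$ paths of three edges sharing their ends $p,q$;
- $R_h$ consists of $h$ rings of length five sharing one vertex $p$;
- the $h$-*comb* is a path of $h$ vertices with a leaf attached to each.

A class *contains* a family if it contains all its members.

**Theorem 1.** *Let $\mathcal G$ be a fixed minor-closed class of graphs.*

*(a) If $\mathcal G$ contains none of the five families, IMFP can be solved in $\mathcal G$ in randomized polynomial time.*

*(b) If $\mathcal G$ contains the combs and none of the other four families, IMFP is strongly NP-hard in $\mathcal G$ and has a deterministic polynomial-time approximation scheme (PTAS).*

*(c) If $\mathcal G$ contains one of the families $Y,J,\Theta,R$, it is NP-hard to approximate IMFP in $\mathcal G$ within some absolute constant factor.*

Case (a) includes the subdivisions of any fixed graph, the graphs of bounded vertex cover number, and any number of rings of length four through a common vertex. Rings of length five through a common vertex already fall in case (c). Case (b) includes caterpillars and rings with pendant paths. The approximation scheme is the main part of the work, and we know of no earlier one even for caterpillars.

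Section 2 describes the graphs that exclude the first four families and gives reduction rules. Section 3 contains the exact algorithms and the much simpler classification of MCP. Section 4 gives the approximation scheme, and Section 5 the hardness results. Theorem 1 follows from Theorems 2 to 5.

## 2. Simplifications and reductions

In Sections 2 to 4, unless stated otherwise, $h\ge3$ is fixed, and $G$ is a connected graph with at least one edge and no $Y_h$, $J_h$, $\Theta_h$ or $R_h$ minor. A vertex set is *connected* if it is nonempty and induces a connected graph. We sometimes route flow on walks, which can always be shortened to paths.

A graph excluding a forest $F$ as a minor has a path decomposition with bags of fewer than $|V(F)|$ vertices [2]. Since $Y_h$ is a tree, $G$ has one with bags of size at most $w=3h$. Such a decomposition can be computed in polynomial time [3].

Two vertices are *twins* if they have the same open neighborhood.

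**Lemma 1.** *There is a constant $r=r(h)$ such that, if all twin classes of $G$ have at most $w^2$ vertices, then any two disjoint connected sets are joined by at most $r$ edges.*

*Proof.* We use the following observation.

$(*)$ Let $S,S'$ be disjoint connected sets, let $\ell\ge3$, and let $N\subseteq S$ consist of $3h\ell$ vertices with neighbors in $S'$. Then some $\ell$ vertices of $N$ are all adjacent to a connected subset of $S$ that avoids them.

Indeed, take a minimal subtree of $G[S]$ containing $N$. Its leaves are in $N$. If it has at least $\ell$ leaves, its other vertices form the required subset. Otherwise it is a union of fewer than $\ell$ paths, one of which contains $3h$ vertices of $N$. Grouping these in consecutive triples and contracting $S'$ gives a $Y_h$ minor.

Two disjoint connected sets extend to a partition of $V(G)$ into two connected sets. Call the set of edges between such parts a *bond*. Suppose a bond contains a matching of $9h^3$ edges. Apply $(*)$ with $\ell=3h^2$ to its ends on one side, and then with $\ell=h$ to the mates of the vertices obtained. This gives a $\Theta_h$ minor. Hence every bond has a vertex cover of size at most $18h^3$.

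Now take a bond with at least $54h^4\ell$ edges, where $\ell\ge3$. Some vertex $p$ has $3h\ell$ neighbors on the other side. By $(*)$, there are a set $W$ of $\ell$ neighbors of $p$ and a component $Q$ of $G-W-p$ adjacent to every vertex of $W$. As $G-Q$ is connected, the edges leaving $Q$ form a bond and are covered by $18h^3$ vertices. The edges of $G-Q-p$ that meet $W$ contain no matching of size $h$, since this would give a $J_h$ minor. So they are covered by $2h$ vertices.

Together with $p$, we obtain a set of at most $b=18h^3+2h+1$ vertices covering all edges that meet $W$. The vertices of $W$ outside this set fall into at most $2^b$ twin classes. Thus $\ell\le b+w^22^b$. □

**Removing twins.** A *bundle* is a twin class of more than $w^2$ vertices, and its neighbors are its *anchors*. A bundle has fewer than $w$ anchors, because $K_{w,w}$ needs a bag of size $w+1$. In particular, no anchor belongs to a bundle.

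The *skeleton* $H$ is the connected multigraph obtained by deleting each bundle and joining every two of its anchors by a new *virtual* edge. Each virtual edge belongs to one bundle. The other edges are *real*.

Let $H'$ be a connected induced subgraph of $H$, and let $X\subseteq V(H')$ be connected. A component of $H'-X$ is *tame* if it contains no anchor and is a path $v_1\dots v_n$ of one of two kinds:

- a *tail*, in which only $v_1$ has neighbors in $X$;
- an *ear*, in which $n\in\{2,3\}$ and exactly $v_1$ and $v_n$ have neighbors in $X$.

The other components are *wild*.

**Lemma 2.** *(i) $H$ has a path decomposition with bags of size at most $w$. (ii) Any two disjoint connected sets of $H$ are joined by at most $r$ edges. (iii) For all $H'$ and $X$ as above, fewer than $2h$ components of $H'-X$ are wild.*

*Proof.* Let $G_0$ be obtained from $G$ by keeping only $w^2$ vertices of each bundle. It is connected and has no new twins, so Lemma 1 applies to it. Let $H^+$ be $H$ with two new leaves at each anchor. Since $\binom a2+2a\le w^2$ for $a<w$, subdividing the virtual edges of $H^+$ gives a subgraph of $G_0$. This proves (i) and (ii).

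For (iii), contract $X$ to a vertex $x$, merge parallel edges, and let $D$ be wild. If $D$ contains an anchor, contracting $D$ in $H^+$ gives a claw with leaf $x$. If a vertex of $D$ has three neighbors in $D\cup\{x\}$, a shortest path from it to $x$ gives such a claw as a minor. In the remaining case, $D\cup\{x\}$ is a ring of length at least five. So $2h$ wild components would give a $Y_h$ or $R_h$ minor. □

**Saturating paths.** The next two lemmas concern a tail or ear $D$ in any graph where all neighbors of $D$ lie in $X$. A path inside $D$ is *active* if it joins a pair and its smallest capacity $\delta$, called its *width*, is positive. To *saturate* it is to route $\delta$ units on it and subtract $\delta$ from its capacities.

**Lemma 3.** *(a) Let $P$ be an active path that is either a single edge, or an active subpath $v_i\dots v_j$ $(i<j)$ of a tail with $i$ maximum. Saturating $P$ lowers the optimum by exactly its width.*

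*(b) Suppose that (a) does not apply in the ear $D$, and that $P=v_1v_2v_3$ is active with width $\delta$. Saturating $P$ and adding at most $\delta$ suitable unit edges between neighbors of $D$ lowers the optimum by at most $\delta$. No edge is needed if $D$ has a single neighbor.*

*Proof.* (a) By induction on the width, it suffices to find an optimal solution that uses $P$. In an optimal solution some edge of $P$ is full. If $P$ is an edge, replace a path through it by $P$. Otherwise take a path through the last full edge of $P$. By the choice of $i$, it extends back to $v_i$. So it contains all full edges of $P$ and can be replaced by $P$.

(b) Given a solution with fewer than $\delta$ copies of $P$, we add a copy without lowering its value. If a path other than $P$ contains both edges of $P$, replace it by $P$. If at most one edge of $P$ is full, add $P$ and remove at most one other path.

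Otherwise two paths start at $v_2$, one through $v_1$ and one through $v_3$. Since (a) does not apply, they continue along edges $v_1p$ and $v_3q$ with $p,q\in X$. Replace them by $P$ and $v_1pqv_3$, using a new edge $pq$ if $p\ne q$. □

Once (a) has been applied exhaustively, the only active paths left are those described in (b).

**Replacing capacities by slots.** Let $\lambda_i$ be the minimum of the total capacity between $v_1$ and $X$ and of the capacities on $v_1\dots v_i$. In an ear, define $\mu_i$ symmetrically from $v_n$. In a tail, put $\mu_i=0$. Create $\lambda_1$ left *slots* and $\mu_n$ right slots. The $j$th left slot *serves* $v_i$ if $j\le\lambda_i$, and the $j$th right slot serves $v_i$ if $j\le\mu_i$.

**Lemma 4.** *Units of flow placed at vertices of $D$ can be sent integrally to $X$ within the capacities if and only if they can be assigned distinct slots serving their vertices.*

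*Proof.* A subset of $D$ with first vertex $v_i$ and last vertex $v_j$ is served by $\lambda_i+\mu_j$ slots. This is also the minimum capacity of a cut separating it from $X$. So Hall's condition coincides with the condition of the max-flow min-cut theorem. □

## 3. Polynomial algorithms for graphs without large combs

Let $Z$ consist of the anchors and the vertices of degree at least three in $H$. If there are none, let $Z$ be any single vertex. For $z\in Z$, call the tame components of $H-z$ the *petals* at $z$. They avoid $Z$.

Let $H_0$ be $H$ without its petals. Its edges split into *threads*, which are paths or rings with their ends in $Z$ and their inner vertices outside $Z$.

**Lemma 5.** *If $G$ also has no $h$-comb minor, then $|Z|\le(2hr)^{3h}$ and there are at most $\tau=(2hr)^{3h+1}$ threads.*

*Proof.* By Lemma 2, degrees in $H_0$ are less than $2hr$. Suppose a shortest path of $H$ contains $3h$ vertices of $Z$, and keep every third one. Each has a neighbor off the path in $H^+$. These neighbors are distinct because the path is shortest, so $G$ has an $h$-comb minor.

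Now take a breadth-first search tree of $H_0$ rooted in $Z$. Each path from the root has fewer than $3h$ vertices of $Z$, and only those vertices can have several children. Both bounds follow. □

We first settle MCP, by extending the enumeration used for rings in [1]. Trees with few leaves were already treated in [10], with a faster algorithm.

**Proposition 1.** *In a fixed minor-closed class, MCP is APX-hard if the class contains all stars, and polynomial otherwise.*

*Proof.* In stars, MCP is the vertex cover problem [11]. Suppose $G$ has no $K_{1,h}$ minor. Then it excludes the $h$th member of all five families, has degrees less than $h$, and has no bundle. By Lemma 5, its edges split into a bounded number of paths and rings whose inner vertices have degree two.

On each of these, guess the first and last cut edges, or guess that there are none. Deleting the guessed edges isolates the paths between them, and no further edge may be cut outside those paths. Reject the guess if some pair is still connected outside them. Otherwise solve MCP on each of these paths [14]. Return the best solution found. □

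For IMFP we use a theorem of Lassota and Ligthart [17, Theorem 3]. Consider an integer program with equality constraints and bounds on the variables. Suppose that, after a fixed number of rows are deleted, every column has $\ell_1$-norm at most two. Then the program can be solved in randomized polynomial time, provided the matrix and the objective are written in unary. Bounds and right-hand sides may be written in binary.

We reach this form by taking differences of consecutive rows, the usual transformation for interval matrices. Related reductions solve rings [1] and subdivided stars [16].

**Theorem 2.** *For fixed $h$, IMFP can be solved in randomized polynomial time in graphs with no $Y_h$, $J_h$, $\Theta_h$, $R_h$ or $h$-comb minor.*

*Proof.* By Lemma 3 with $X=\{z\}$, we may assume that no petal contains an active path. Every flow path starting in a petal at $z$ then reaches $z$.

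Define the *entries* of a terminal as follows: the terminal itself if it lies in $H_0$; the vertex $z$ if it lies in a petal at $z$; and all its neighbors if it lies in a bundle. We use these integer variables:

- a variable $f\ge0$ for each pair, each choice of entries of its terminals, and each path of $H_0$ between these entries, possibly of length zero;
- a signed flow in $[-u_e,u_e]$ on each edge $e$ that meets a petal;
- a variable $y_{v,e}\ge0$ for each bundle vertex $v$ and each virtual edge $e=pq$ of its bundle, counting the paths that pass along $pvq$.

The cycle space of $H_0$ has dimension at most $\tau$, so two vertices are joined by at most $2^\tau$ paths. Hence the number of variables is polynomial. We maximize the sum of the $f$-variables under the following equations, where slacks are nonnegative.

1. At each petal vertex, the net outflow equals the sum of the $f$-variables with that terminal.
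2. For each bundle vertex $v$ and neighbor $p$, the $f$-variables with terminal $v$ and entry $p$, the $y_{v,e}$ with $p\in e$, and a slack sum to $u_{vp}$.
3. On each real edge $e$ of $H_0$, the load and a slack sum to $u_e$. On each virtual edge $e$, the load equals $\sum_v y_{v,e}$.

A multiflow gives a solution of the same value. Conversely, decomposing the petal flows and expanding the virtual edges turns a solution into a multiflow.

Along each thread, keep the first equation of type 3 and replace each later one by its difference with the preceding one. This gives one difference row per inner vertex. An $f$-variable occurs in that row only if the vertex is one of its terminals.

Now delete the at most $\tau$ first rows. Each $f$-variable has at most one nonzero coefficient per terminal, and each other variable has at most two. All these coefficients are $\pm1$, so [17] applies. □

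Exact Matching asks whether a graph with red and blue edges has a perfect matching with exactly $k$ red edges. It has a randomized polynomial algorithm [18], but is not known to be in P for general graphs (see [12]).

**Proposition 2.** *IMFP has a deterministic polynomial algorithm in every class of Theorem 1(a) if and only if Exact Matching is in P.*

*Proof.* The algorithm of [17] is a deterministic reduction to Exact Matching. This gives one direction.

Conversely, take an instance of Exact Matching with $2n$ vertices and $k\le n$. Start with a path $poq$, where $u_{op}=2k$ and $u_{oq}=2(n-k)$. Make each vertex of the instance a unit leaf at $o$. For each edge $e=vv'$, attach two unit leaves $a_e,b_e$ to $p$ if $e$ is red, and to $q$ otherwise. Add the pairs $\{v,a_e\}$, $\{a_e,b_e\}$ and $\{b_e,v'\}$.

Multiflows using every leaf correspond to perfect matchings, formed by the edges $e$ for which $\{a_e,b_e\}$ is not served. The two remaining capacities allow at most $k$ red and $n-k$ blue edges, hence exactly $k$ red ones. Finally, the tree has a vertex cover of size three, and such graphs form a class of case (a). □

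## 4. An approximation scheme

Combs are now allowed. Fix $\varepsilon$ such that $1/\varepsilon\ge10$ is an integer. We first prove a rounding lemma for matchings. We then treat networks made of a tree of large capacity and tame components, and finally reduce the general case to that one.

**Rounding matchings.** The next lemma is a deterministic variant of the rounding of Chekuri, Vondrák and Zenklusen [5], from whom we take the idea of breaking alternating paths into short pieces. We need the total error to be linear in the number of constraints.

**Lemma 6.** *Let $z$ be a rational point of the matching polytope of a multigraph $\Gamma$, and let $A_1,\dots,A_N$ be sets of edges, $N\ge1$. In polynomial time one can find a matching $M$ and integers $\eta_j\ge0$ with $\sum_j\eta_j\le2N/\varepsilon^3$ and*
$$(1-2\varepsilon)z(A_j)-\eta_j\le|M\cap A_j|\le z(A_j)+\eta_j\qquad\text{for all }j.$$

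*Proof.* Put $\beta_j=(1-\varepsilon)z(A_j)$. For a matching $M$, define
$$d_j=|M\cap A_j|-\beta_j,\qquad \Phi_j=\frac{d_j^2}{\beta_j+1},\qquad\Phi=\sum_j\Phi_j.$$
Write $z$ as a convex combination of polynomially many matchings [13], and draw a matching $M'$ from this combination. Number the edges of $M'$ consecutively along each component of $M\cup M'$. Delete those whose number lies in a uniformly random residue class modulo $1/\varepsilon$.

The resulting matching $M''$ has expectation $(1-\varepsilon)z$. Every component $Q$ of $M\triangle M''$ has at most $4/\varepsilon$ edges, and $M\triangle Q$ is a matching. Let $\Delta_j(Q)$ be the change in $|M\cap A_j|$ when $M$ is replaced by $M\triangle Q$. Then
$$\mathbb E\sum_Q\Delta_j(Q)=-d_j,\qquad 
\mathbb E\sum_Q\Delta_j(Q)^2\le\frac4\varepsilon(2\beta_j+d_j)\le d_j^2+\frac4{\varepsilon^2}(\beta_j+1).$$
It follows that
$$\mathbb E\sum_Q\big(\Phi(M\triangle Q)-\Phi(M)\big)\le-\Phi(M)+4N/\varepsilon^2.$$

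So, while $\Phi>4N/\varepsilon^2+1$, some $Q$ lowers $\Phi$ by at least $1/|V(\Gamma)|$. We find it by listing the polynomially many outcomes. Starting from the empty matching, where $\Phi\le N|V(\Gamma)|$, we reach $\Phi\le4N/\varepsilon^2+1$ in polynomial time.

Finally, $|d_j|\le\varepsilon(\beta_j+1)+\Phi_j/(4\varepsilon)$. Hence $\eta_j=\lceil\varepsilon+\Phi_j/(4\varepsilon)\rceil$ has the required properties. □

**Bounding the capacities.** Let $U=|E(G)|/\varepsilon$. One can compute a maximum fractional multiflow that uses at most $|E(G)|$ paths. If its value is at least $U$, rounding it down loses at most a fraction $\varepsilon$. So we may assume that the optimum and all capacities are at most $U$.

Assign each bundle vertex $v$ to an anchor $\pi(v)$ that maximizes $u_{v\pi(v)}$. Give a virtual edge $e=pq$ of a bundle $B$ the capacity
$$u_e=\sum_{v\in B:\ \pi(v)\in\{p,q\}}\min(u_{vp},u_{vq}).$$
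For $S\subseteq V(H)$, let $G_S=G[S\cup\pi^{-1}(S)]$, and let $\mathrm{opt}(S)$ be the optimum in $G_S$. If $S$ and $S'$ are disjoint, the capacity between $G_S$ and $G_{S'}$ equals the capacity $u(S,S')$ between $S$ and $S'$ in $H$. Therefore
$$\mathrm{opt}(S\cup S')\le \mathrm{opt}(S)+\mathrm{opt}(S')+u(S,S').\tag{1}$$

**Proposition 3.** *There are constants $L$ and $m$, depending only on $h$ and $\varepsilon$, with the following property. Let $H[S]$ be connected, and let $T$ be a tree in it whose edges have capacity at least $L$. Put $X=V(T)$, and suppose that all components of $H[S]-X$ are tame. Then an integral multiflow in $G_S$ of value at least $(1-7\varepsilon)\mathrm{opt}(S)-m$ can be found in polynomial time.*

*Proof.* Put $m=12hrw^3/\varepsilon^4$. Step 5 defines a constant $c\ge4m$ that depends only on $r$ and $m$. Put
$$\rho=4m+rc,\qquad \kappa=4m(r+2)/\varepsilon,\qquad L=2w^2(\rho+r\kappa)/\varepsilon.$$
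We work in $G_S$ and $H[S]$, and restrict the bundles and their anchors accordingly. All anchors lie in $X$.

An *attachment* is an edge of $H[X]$ outside $T$, or a component of $H[S]-X$. A *detour* for it is a path of $T$ between two of its ends or neighbors. For $e\in T$, at most $r$ attachments touch both sides of $T-e$. To see this, add the components concerned to one side and apply Lemma 2(ii). Consequently:

$(**)$ If each attachment causes at most $a$ detours, the load of each edge of $T$ grows by at most $ra$.

*Step 1: saturation.* Apply Lemma 3(a) exhaustively. Call an ear *wide* if it now has an active path of width at least $\kappa$. There are at most $\mathrm{opt}(S)/\kappa$ wide ears. Call the other components *ordinary*, and saturate their remaining active paths.

Let $\sigma$ be the amount routed so far. By Lemma 3, the residual network has a multiflow $\mathcal P^*$ of value $\mathrm{opt}(S)-\sigma$, provided at most $\kappa$ unit edges are added between neighbors of each ordinary ear.

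*Step 2: a linear program.* We define a multigraph $\Gamma$ whose vertices are slots. An ordinary component has the slots of Lemma 4. A vertex of $X$ or of a wide ear has $U$ private slots. An edge $vp$ with $v$ in a bundle has $u_{vp}$ slots, which serve $v$. There are two kinds of edges.

- For each pair $k$, a *request* joins any two distinct slots serving $s_k$ and $t_k$ respectively. Its *ends* in $H[S]$ are $s_k$ and $t_k$, except that a bundle vertex $v$ is replaced by $p$ when its slot belongs to $vp$.
- For each virtual edge $e=pq$ and each vertex $v$ of its bundle, a *link* joins any slot of $vp$ to any slot of $vq$. Let $\Gamma_e$ be the set of links for $e$.

Choose a point $z$ of the matching polytope of $\Gamma$ and, for each request $a$, a fractional flow of value $z_a$ between its ends in $H[S]$. Let $x_e$ be the total load on $e$. Put $\rho_e=\rho$ for $e\in T$ and $\rho_e=0$ otherwise. We require
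$$x_e\le u_e-\rho_e\quad(e\text{ real}),\qquad x_e\le(1-2\varepsilon)z(\Gamma_e)-\rho_e\quad(e\text{ virtual}),\tag{2}$$
and maximize the total weight $F$ of the requests. This takes polynomial time [13]. We claim that the program is feasible and that
$$F\ge(1-3\varepsilon)(\mathrm{opt}(S)-\sigma).\tag{3}$$

Every path of $\mathcal P^*$ that meets an ordinary component reaches $X$. By Lemma 4, $\mathcal P^*$ therefore gives a matching $M^*$ of $\Gamma$, with one request per path and one link per passage through a bundle vertex. Replace the added edges by detours. By $(**)$, this adds at most $r\kappa$ to each load on $T$.

For each bundle that has virtual edges, choose one of them, say $e$, uniformly at random, and take $u_e$ disjoint links of $\Gamma_e$. The expectation $z^0$ lies in the matching polytope and satisfies $z^0(\Gamma_e)\ge u_e/w^2$ for all virtual $e$.

Now give the requests of $M^*$ and their routes weight $(1-\varepsilon)(1-2\varepsilon)$, give its links weight $1-\varepsilon$, and add $\varepsilon z^0$. This point lies in the matching polytope. Before the detours and the terms $\rho_e$ are counted, (2) holds, with slack at least $\varepsilon L/(2w^2)=\rho+r\kappa$ on every edge of $T$. This proves the claim.

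Decompose the flows of an optimal solution into paths. Split each request into parallel copies, one per path, and discard those of weight zero. Each request now has its own path, and $z$ remains in the matching polytope.

*Step 3: choosing the requests.* Take a path decomposition of $H[S]$ with bags of size at most $w$. For each end of each request $a$, charge $z_a$ to the first bag containing that end. Scan the bags, and mark a bag whenever the charge accumulated since the previous mark exceeds $m$. The marked bags cut the decomposition into $n\le2F/m+1$ *segments*, consecutive segments sharing a marked bag.

Let $V_0$ be the union of the marked bags. For $1\le i\le n$, let $V_i$ be the set of vertices of segment $i$ outside $V_0$. The requests with an end in $V_i$ have total weight at most $m$, and segment $i$ contains at most $2w$ vertices of $V_0$. Assign each edge to one segment that has a bag containing it.

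Cut the path of each request at its vertices in $V_0$. Each piece lies in one segment $i$. If its ends $a,b$ are both in $V_0$, it has *type* $(i,\{a,b\})$. Otherwise the request has an end in $V_i$. A segment has at most $2w^2$ types, and a path has at most one piece of each type.

Call a bundle *busy* if it has an anchor in $V_0$. Apply Lemma 6 to the following sets:

1. the set of all requests;
2. for each type, the requests with a piece of that type;
3. for each $i\ge1$, the requests with an end in $V_i$;
4. the sets $\Gamma_e$ for the virtual edges of busy bundles.

A vertex $y$ meets fewer than $2hr$ virtual edges, because each of them leads to a wild component of $H[S]-y$. As $|V_0|\le wn$, the number of sets is at most $(2+2w^2+2hrw^3)n\le3hrw^3n$. By the choice of $m$,
$$\sum_j\eta_j\le\varepsilon F+m.\tag{4}$$
For each set $A_j$ of the second or third kind, delete at most $\eta_j$ requests from the matching $M$ so that $|M\cap A_j|\le z(A_j)$.

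*Step 4: routing with bounded excess.* The fractional pieces of type $(i,\{a,b\})$ form an $a$–$b$ flow. Its value is at least the number of requests of $M$ having that type. Round its edge loads up and use them as capacities. By flow integrality, we can reroute all pieces of this type in $M$ within these capacities. Keep the pieces that have no type, and shorten the resulting walks to paths.

Each edge $e$ now has load at most $x_e+2w^2+m$, and it is unused if $x_e=0$.

Next we fix the links. In busy bundles, keep those of $M$. Consider any other bundle that has virtual edges. Its anchors are pairwise adjacent and avoid $V_0$, so they lie in a single $V_i$. Hence the requests of $M$ use at most $2m$ of its slots. Replace the links of $M$ in this bundle by those obtained from Lemma 6, applied to the restriction of $z$ to its links and to its sets $\Gamma_e$. Drop the links that share a slot with a request. Each $\Gamma_e$ retains at least $(1-2\varepsilon)z(\Gamma_e)-2w^2/\varepsilon^3-2m$ links.

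For real $e$, put $u'_e=u_e$. For virtual $e$, let $u'_e$ be the number of chosen links in $\Gamma_e$, increased by the error $\eta_j$ of the set $\Gamma_e$ if the bundle is busy. By (2), every edge has load at most
$$u'_e+4m-\rho_e.\tag{5}$$

*Step 5: removing the excess.* Let $D$ be an ordinary component. Our paths use only edges of positive capacity in $D$, and $D$ has no active path. So every path that meets $D$ reaches $X$. The path ends in $D$ have distinct slots, so by Lemma 4 they can be sent to $X$ within the capacities. If $D$ is a tail, its inner edges are therefore not overloaded, and we regard all these ends as lying at $v_1$.

At most three vertices and $r+2$ edges remain to be considered for $D$. The paths use them in pieces that go from an end in $D$ to $X$, or from $X$ through $D$ back to $X$. Introduce a nonnegative integer variable for each possible piece. Impose the capacities, and fix the number of pieces starting at each vertex of $D$. This system has size bounded in terms of $r$ and coefficients $0,\pm1$, and we have just seen that it has an integral solution. By (5), the current pieces satisfy it when the capacities are raised by $4m$.

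We use the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [6]. Let $A$ be an integral matrix with $d$ columns and subdeterminants at most $\Delta$ in absolute value, and suppose that $Ay\le b$ has an integral solution. Then every integral solution of $Ay\le b'$ is within $\ell_\infty$-distance $d\Delta(\|b-b'\|_\infty+2)$ of one.

So there is a constant $c\ge4m$, depending only on $r$ and $m$, such that the capacities at $D$ can be restored by changing at most $c$ pieces. A piece starting in $D$ is replaced by another with the same start, and a piece from $X$ to $X$ is removed. We find these changes by enumeration, and reconnect each affected path by a detour.

Each edge of $H[X]$ outside $T$ is brought down to load at most $u'_e$ by at most $4m$ detours. By $(**)$, (5) and $\rho=4m+rc$, the edges of $T$ then also have load at most $u'_e$.

Finally, delete at most $4m$ routes on each edge that meets a wide ear. This costs at most $4m(r+2)\,\mathrm{opt}(S)/\kappa=\varepsilon\,\mathrm{opt}(S)$. On each virtual edge of a busy bundle, delete at most $\eta_j$ routes, so that its load does not exceed its number of links.

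Every use of a virtual edge can now be given its own link. The chosen links and requests have distinct slots, so we obtain a feasible multiflow in $G_S$. By (3) and (4), its value, including Step 1, is at least
$$\sigma+(1-2\varepsilon)F-\sum_j\eta_j-\varepsilon\,\mathrm{opt}(S)\ \ge\ (1-7\varepsilon)\mathrm{opt}(S)-m.\qquad\square$$

**Splitting the network.** We repeatedly remove a part whose optimum is large compared with its boundary capacity. The same principle is used for approximate Turing kernels in [15].

A *hub* is the vertex set of a component of the graph obtained from $H$ by deleting the edges of capacity less than $L$. Put $\Lambda=rL/\varepsilon$.

---

**Algorithm 1**

1. Set $W:=V(H)$.
2. While $\mathrm{opt}(W)>\Lambda$:
   - Set $S:=W$, and let $X$ be any hub in $S$.
   - While some component $D$ of $H[S]-X$ has $\mathrm{opt}(D)>\Lambda$, set $S:=D$ and let $X$ be a hub in $S$ with a neighbor in $W\setminus S$.
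   - Compute a multiflow in $G_S$ of value at least $(1-8\varepsilon)\mathrm{opt}(S)$, and set $W:=W\setminus S$.
3. Solve $G_W$ exactly, and return the union of the multiflows found.

---

**Theorem 3.** *For fixed $h$, IMFP has a deterministic PTAS in graphs with no $Y_h$, $J_h$, $\Theta_h$ or $R_h$ minor.*

*Proof.* For any constant $a$, a multiflow of value $a$ can be found in polynomial time if one exists. It suffices to enumerate the multisets of $a$ pairs, replace each edge by $\min(u_e,a)$ parallel edges, and apply the algorithm for a fixed number of edge-disjoint paths [19]. This implements the tests and the last line of Algorithm 1.

By induction, $W$ and $S$ are unions of hubs, $S$ is connected, and $W\setminus S$ is connected or empty. Indeed, a step of the inner loop adds to $W\setminus S$ the hub $X$ and some components adjacent to $X$, and $X$ is adjacent to $W\setminus S$ unless that set is empty. Lemma 2(ii) gives $u(S,W\setminus S)\le rL$.

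When the inner loop stops, $H[S]-X$ has fewer than $2h$ wild components. Each has optimum at most $\Lambda$ and is joined to $X$ by capacity at most $rL$. Delete them and apply Proposition 3 to the rest of $S$. By (1), we obtain value at least $(1-7\varepsilon)\mathrm{opt}(S)-c'$, where $c'=m+2h(\Lambda+rL)$. This suffices if $\mathrm{opt}(S)\ge c'/\varepsilon$. Otherwise we solve $G_S$ exactly by enumeration.

Since $\mathrm{opt}(S)>\Lambda$, inequality (1) gives
$$\mathrm{opt}(W)\le\mathrm{opt}(W\setminus S)+(1+\varepsilon)\,\mathrm{opt}(S).$$
The graphs in which flow is routed are disjoint. Summing over the iterations shows that the output has at least $(1-8\varepsilon)/(1+\varepsilon)\ge1-9\varepsilon$ times the optimal value. □

## 5. The hard cases

Every caterpillar is a minor of a comb, so the next theorem completes case (b).

**Theorem 4.** *IMFP is strongly NP-hard in caterpillars.*

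*Proof.* Take a SAT formula with $n$ clauses of sizes $k_1,\dots,k_n$, and put $N=\sum_jk_j$. The spine is a path $z_0\dots z_n$, in which $z_{j-1}z_j$ has capacity $N+k_j-2$. All leaves have unit capacity.

Consider a variable with $d$ occurrences. For its $i$th occurrence, say in clause $j$, attach a leaf $l_i$ to $z_0$ and a leaf $r_i$ to $z_n$. Also attach leaves $a_i$ to $z_{j-1}$ and $b_i$ to $z_j$ if the occurrence is positive, and the other way round if it is negative. The pairs are the consecutive leaves in the cyclic sequence
$$l_1,a_1,r_1,b_1,\ \dots,\ l_d,a_d,r_d,b_d.$$

A multiflow of value $2N$ uses every leaf, so it selects one of the two perfect matchings of each cycle. Call the variable true if the pairs $\{l_i,a_i\}$ and $\{r_i,b_i\}$ are selected.

The two paths from $a_i$ and $b_i$ together put load one on every spine edge other than $z_{j-1}z_j$. On that edge they put load zero if the literal is true, and two if it is false. The load of $z_{j-1}z_j$ is thus $N-k_j$ plus twice the number of false literals in clause $j$. It respects the capacity exactly when the clause is satisfied. □

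For case (c) we give one reduction with four gadgets. The gadget for $Y$ is in the spirit of the reduction for trees in [11].

**Theorem 5.** *There is $\gamma>0$ such that, for each of the families $Y,R,J,\Theta$, it is NP-hard to approximate IMFP within $1-\gamma$ in subgraphs of its members.*

*Proof.* It is NP-hard to distinguish satisfiable 3SAT formulas with five occurrences per variable from those in which every assignment violates a constant fraction of the clauses [8]. Replace each variable by five copies tied by a cycle of implications, and negate copies where needed. Every variable now occurs twice positively and once negatively. An inconsistent cycle contains a violated implication and affects only five original clauses, so a constant gap remains.

A gadget has its own edges and pairs. It is connected to three outside leaves $A,B,C$. These are attached to $p$, except that $C$ is attached to $q$ for $J$ and $\Theta$. Capacities are one unless stated otherwise.

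| Family | Gadget | Pairs | $\nu$ |
|---|---|---|---|
| $Y$ | edges $ca,cb,c'a',c'b'$; edges $pc,pc',pd$ of capacity 2 | $ab,\ a'b',\ cd,\ c'd,\ a'A,\ b'p,\ aB,\ bC$ | 5 |
| $R$ | ring $pv_1v_2v_3v_4$ | $v_1v_3,\ v_2v_4,\ v_1A,\ v_3p,\ v_2B,\ v_4C$ | 3 |
| $J$ | edges $sp,sq,st$ | $sA,\ tq,\ tB,\ sC$ | 2 |
| $\Theta$ | path $pstq$ | $sA,\ sq,\ tB,\ tC$ | 2 |

A gadget *owns* the paths that serve its pairs. It can own $\nu$ paths while using only $A$ among the three leaves, or while using only $B$ and $C$:

- for $Y$, serve $ab,cd,cd,a'A,b'p$, or $a'b',c'd,c'd,aB,bC$;
- for $R$, serve $v_1v_3,v_1A,v_3p$, or $v_2v_4,v_2B,v_4C$;
- for $J$ and $\Theta$, serve the first two pairs, or the last two.

Call a gadget *good* if it owns $\nu$ paths and none of them passes through another gadget. We claim that no gadget owns more than $\nu$ paths, and that a good gadget uses $A$, or uses both $B$ and $C$.

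For $Y$, each owned path uses at least two gadget edges, and these edges have total capacity ten. With five paths they are all full. Then either $aB$ and $bC$ are served, or $ab$ is. In the second case two $cd$ paths fill $pc$ and $pd$, so $pc'$ is filled by $a'A$ and $b'p$.

For $R$, each owned path uses one of $pv_1$, $v_2v_3$, $v_4p$. With three paths, each uses exactly one of them. The path through $pv_1$ serves $v_1A$ or $v_2B$. In the second case the path through $v_2v_3$ is $v_2v_3v_4$, so the third path serves $v_4C$.

For $J$ and $\Theta$, each owned path uses one of the two gadget edges at $p$ and $q$. In a good gadget, the path through $sp$ serves $sA$ or $tB$. In the second case it fills $st$, so the other path ends in $C$. This proves the claim.

For each clause of size $k$, attach to $p$ a leaf of capacity $k-1$. For $Y$ and $R$, give each variable one gadget. Here $A$ is the leaf of its negative occurrence, and $B,C$ are those of its positive occurrences.

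For $J$ and $\Theta$, give each variable two gadgets that share a new unit leaf $C$ at $q$. In the first, $A$ and $B$ are the leaves of the negative occurrence and of one positive occurrence. In the second, $A$ is the leaf of the other positive occurrence, and $B$ is a new unit leaf.

In all four cases, the graph is a subgraph of a member of the family. Let $g$ be the number of gadgets, which is linear in the number of clauses. If the formula is satisfiable, value $\nu g$ is attained by letting each variable use exactly the clause leaves of its false literals.

Conversely, take a multiflow of value $\nu g-\delta$. At most $\delta$ gadgets own fewer than $\nu$ paths. A path can pass through another gadget only for $J$ and $\Theta$. It then fills both edges of that gadget at $p$ and $q$, so that gadget owns no path and is crossed by no other. Hence at most $2\delta$ gadgets are not good.

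Set a variable to true if and only if its first gadget uses $A$. By the claim, a variable whose gadgets are good uses the leaf of each of its false literals. The leaf capacities then force every clause with only such variables to be satisfied. So at most $6\delta$ clauses are violated, and the gap carries over. □

## 6. Concluding remarks

First, the classification depends on the commodities being unbounded. If each pair may be served only once, the problem is NP-hard already in $K_{3,n}$ [9], which falls in case (a) for IMFP. The exchange in Lemma 3(b), which separates rings of length four from rings of length five, also needs equal profits. The versions with profits or upper bounds thus require their own classifications.

Second, the exponents in our running times depend on the class, and in Theorem 3 also on $\varepsilon$. We do not know whether the latter dependence can be avoided.

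Finally, case (c) rules out an approximation scheme unless P = NP, but it does not say which of its classes admit a constant-factor approximation.
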